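\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ii}{\mathrm i}
\newcommand{\TV}{d_{\mathrm{TV}}}

\title{\bf Nearly Unstable Integer-Valued ARCH Process and Its Diffusion Limit: The Exact Rate in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nearly unstable Poisson INARCH(1) process with intercept $\beta$, normalized by the sample size $n$, is known to converge weakly to a Cox--Ingersoll--Ross diffusion. This paper strengthens that limit to total variation. The joint law of every $m$th count is compared with that of the integer parts of the rescaled diffusion at the same times. When small, the distance has exact order $\sqrt{\log(2n/m)}/m$, $\log(2n/m)/m$, or $n^{1-2\beta}/m$, according as $\beta>1/2$, $\beta=1/2$, or $\beta<1/2$. It therefore vanishes if and only if $m$ grows faster than $\sqrt{\log n}$, $\log n$, or $n^{1-2\beta}$, respectively, and it tends to one when $m$ grows more slowly. The proof rests on a local limit theorem with relative error that is uniform in the initial state. Le Cam equivalence and error bounds for unit root tests follow.
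\end{abstract}

{\it \textbf{Keywords}:} Count time series; Cox--Ingersoll--Ross diffusion; Le Cam distance; Local limit theorem; Total variation.

\section{Introduction}

Autoregressions whose coefficient tends to one as the sample grows were studied by \cite{cw} and \cite{ph}, and \cite{ipz} carried the idea over to counts by means of thinning. \cite{bc} considered the nearly unstable integer-valued ARCH (NU-INARCH) process
\[
X_t\mid X_{t-1},\ldots,X_0\sim\mbox{Poisson}(\beta+\alpha_nX_{t-1}),\qquad \alpha_n=1-\gamma_n/n,\quad \gamma_n\to\gamma>0 .
\]
Their main result (Theorem 2.3 there) is that $X_{\fl{nt}}/n$ converges weakly, in the Skorokhod topology, to the Cox--Ingersoll--Ross (CIR) process
\begin{equation}\label{cir}
d\mathcal X(t)=(\beta-\gamma\mathcal X(t))dt+\sqrt{\mathcal X(t)}\,dB(t),\qquad \mathcal X(0)=0.
\end{equation}
The model is a Galton--Watson process with immigration, for which limits of this type appear in \cite{ww} and \cite{sr}. \cite{alyz} recently extended the weak limit to a class of affine chains, with $\gamma$ of either sign. For the related Hawkes processes, \cite{cmr} bounded the Wasserstein distance to the CIR limit. These results concern continuous functionals of the normalized path. They do not decide whether an arbitrary statistic, such as a likelihood ratio or the number of zeros, behaves as it would under the diffusion.

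That question calls for the total variation distance. \cite{kmw} proved that a Markov chain observed every $m$ steps, out of $n$, approaches its diffusion limit in this distance when $m/\sqrt n\to\infty$. \cite{kkm} obtained quantitative bounds under H\"older conditions, which contain a term $n/m^{3/2}$ in our notation. Both papers assume uniform ellipticity and innovations with smooth densities. Neither assumption holds here, since the chain lives on a lattice and the diffusion starts where its volatility vanishes. Local limit theorems for critical branching processes with immigration are due to \cite{me}; see also \cite{sw} and \cite{stw}. To handle a growing number of observations jointly, we need such a theorem with a sharp error term at every initial state.

The goal of this paper is to find the exact order of the total variation distance between the sampled NU-INARCH process and its rounded diffusion limit, for every $\beta>0$. The answer changes at the Feller boundary $\beta=1/2$. Above it, any sampling step of larger order than $\sqrt{\log n}$ suffices for the counts to be \emph{equal} to the integer parts of the diffusion, at all sampling times at once and with probability tending to one. Below it, a polynomial step is necessary. We know of no earlier total variation result of this kind for the model. The theorem of \cite{bc} is recovered as a consequence.

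Section \ref{s2} states the main theorem. The local limit theorem is derived in Section \ref{s3}. The upper and lower bounds are proved in Sections \ref{s4} and \ref{s5}. Section \ref{s6} gives the sampling threshold and the consequences for unit root testing, and Section \ref{s7} lists open problems.

\section{Model and the Total Variation Theorem}\label{s2}

In this section, we define the two processes, record their transition laws, and state the main result.

\begin{definition}\label{def}
Fix $\beta>0$, $\bar\gamma>0$, and $\kappa\in\mathbb N_0$. For $n\in\mathbb N$ and $|\gamma|\le\bar\gamma$, put $\alpha=e^{-\gamma/n}$. The NU-INARCH process is the Markov chain with $X_0=\kappa$ and $X_t\mid X_{t-1}\sim\mbox{\rm Poisson}(\beta+\alpha X_{t-1})$. The associated diffusion is $Y_t=n\mathcal X(t/n)$, where $\mathcal X$ solves (\ref{cir}).
\end{definition}

\begin{remark}
All bounds are uniform in $|\gamma|\le\bar\gamma$, so $\gamma$ may depend on $n$. This covers $\alpha_n=1-\gamma_n/n$ with bounded $\gamma_n$, including the unit root and locally explosive cases.
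\end{remark}

Constants $C,\eta>0$, and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $(\beta,\bar\gamma,\kappa)$ and may change from line to line. We write $\{x\}=x-\fl x$, use $P_x$ and $E_x$ for a process started at $x$, and set
\[
\nu=2\beta,\qquad c_t=\frac12\int_0^t\alpha^v\,dv .
\]
For $0<t\le n$ we have $\alpha^t\asymp1$ and $c_t\asymp t$.

\begin{proposition}\label{laws}
For $\lambda\in\mathbb C$, let $u_0=\lambda$ and $u_{k+1}=\alpha(1-e^{-u_k})$. Then
\begin{equation}\label{LX}
E_je^{-\lambda X_t}=\exp\Big\{-ju_t-\beta\sum_{k<t}(1-e^{-u_k})\Big\}.
\end{equation}
Under $P_x$, the variable $Y_t/c_t$ is gamma with unit scale and random shape $\nu+K$, where $K$ is Poisson with mean $a=\alpha^tx/c_t$. Its density satisfies, uniformly in $a\ge0$ and $b>0$,
\begin{equation}\label{f}
f(a,b)=e^{-a-b}\sum_{k\ge0}\frac{a^kb^{k+\nu-1}}{k!\,\Gamma(k+\nu)}\asymp b^{\nu-1}(1+\sqrt{ab})^{1/2-\nu}e^{-(\sqrt b-\sqrt a)^2}.
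\end{equation}
\end{proposition}

\begin{proof}
Iterating $E(e^{-\lambda X_t}\mid X_{t-1})=\exp\{-(\beta+\alpha X_{t-1})(1-e^{-\lambda})\}$ gives (\ref{LX}). The law of $Y_t$ is the noncentral chi-square law in \cite{cirp}. The two-sided estimate holds because $\sum_kv^{2k}/(k!\Gamma(k+\nu))=v^{1-\nu}I_{\nu-1}(2v)$ is positive and continuous on $[0,\infty)$, and $I_{\nu-1}(2v)\sim e^{2v}/\sqrt{4\pi v}$ as $v\to\infty$.
\end{proof}

For a sampling step $1\le m\le n$, let $N=\fl{n/m}$. With $\TV$ denoting the largest difference between the probabilities that two laws assign to an event, define
\[
\Delta_{n,m}=\TV\big((X_{km})_{k=1}^N,\ (\fl{Y_{km}})_{k=1}^N\big),\qquad
\rho_{n,m}=\frac1m\times\begin{cases}\sqrt{\log(2n/m)},&\beta>1/2,\\ \log(2n/m),&\beta=1/2,\\ n^{1-2\beta},&\beta<1/2.\end{cases}
\]
Let $U_1,U_2,\ldots$ be independent uniform variables on $(0,1)$, independent of $X$.

\begin{theorem}\label{main}
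There is a constant $C=C(\beta,\bar\gamma,\kappa)$ such that the following statements hold.
\begin{itemize}
\item[(a)] For all $1\le m\le n$,
\[
\Delta_{n,m}\le\TV\big((X_{km}+U_k)_{k=1}^N,\ (Y_{km})_{k=1}^N\big)\le C\rho_{n,m}.
\]
\item[(b)] For all $1\le m\le n/C$, we have $\Delta_{n,m}\ge C^{-1}\min\{1,\rho_{n,m}\}$.
\item[(c)] If $\rho_{n,m_n}\to\infty$, then $\Delta_{n,m_n}\to1$.
\end{itemize}
\end{theorem}

\begin{remark}
The lower bounds come from two different features of the counts. For $\beta>1/2$, it is the skewness of their increments. For $\beta\le1/2$, it is the frequency of zeros relative to other small values.
\end{remark}

\section{Transition Probabilities}\label{s3}

In this section, we compare the $m$-step transitions of the two processes. For $x\ge0$ and $y>0$, write
\[
c=c_m,\qquad a=\alpha^mx/c,\qquad b=y/c,\qquad z=\sqrt b-\sqrt a,\qquad Z=1+|z|.
\]
The Markov chains $(X_{km}+U_k)_k$ and $(Y_{km})_k$ have transition densities
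\[
p(x,y)=P_{\fl x}(X_m=\fl y),\qquad q(x,y)=f(a,b)/c .
\]
For $\lambda\in\mathbb C$, put $\zeta=1+c\lambda$, $\sigma=1-1/\zeta$, and
\[
L(\lambda)=E_{\fl x}e^{-\lambda X_m},\qquad M(\lambda)=\zeta^{-\nu}e^{-a\sigma}.
\]
Powers and logarithms are principal. By Proposition \ref{laws}, $M$ is the analytic continuation of $E_xe^{-\lambda Y_m}$. The next lemma uses the classical device of iterating reciprocals \citep{kns}.

\begin{lemma}\label{lemR}
Let $h=\max\{1,1/|\zeta|\}$, $\ell=\log(1+m|\lambda|)$, and
$\psi(u)=(1-e^{-u})^{-1}-u^{-1}-1/2=u/12+O(|u|^3)$.
There is $\delta_0\in(0,1)$ such that, if $|\arg\zeta|\le2\pi/3$ and $h^2(|\lambda|+1/m)\le\delta_0$, then $L(\lambda)=M(\lambda)e^{R}$ with
\begin{equation}\label{R}
R=\frac{a\sigma w}{1+w}+\{x\}u_m-\nu\log(1+w)+\Omega,\qquad w=\frac{\sigma D}{c}.
\end{equation}
Here $|w|\le1/2$, $|u_k|\lesssim h|\lambda|/(1+k|\lambda|)$ for $k\le m$, and
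\begin{gather}
D=\sum_{k<m}\alpha^k\psi(u_k)+O(m/n)=O(h\ell+m/n),\label{D}\\
|\Omega|\lesssim\sum_{k<m}|u_k|^2\lesssim h^2|\lambda|,\qquad
\Omega=\frac{5\beta}{6}(\lambda-u_m)+O(h\ell/n+h^3|\lambda|^2).\label{Om}
\end{gather}
\end{lemma}

\begin{proof}
We may assume $\lambda\ne0$. With $t=c_k/c\in[0,1]$, we have $1+c_k\lambda=1-t+t\zeta$. The condition on $\arg\zeta$ gives
\[
|1+c_k\lambda|\ge\frac{1-t+t|\zeta|}{2}\ge\frac{2+t|\zeta|}{6h}\ge\frac{1+c_k|\lambda|}{6h}.
\]
The recursion reads $\alpha^{k+1}/u_{k+1}=\alpha^k(1/u_k+1/2+\psi(u_k))$. Hence $\alpha^k/u_k=1/\lambda+c_k+D_k$, where $D_k=\sum_{j<k}\alpha^j\psi(u_j)+O(k/n)$. Equivalently,
\begin{equation}\label{uk}
u_k=\frac{\alpha^k\lambda}{(1+c_k\lambda)(1+w_k)},\qquad w_k=\frac{\lambda D_k}{1+c_k\lambda}.
\end{equation}
Suppose that $|w_j|\le1/2$ for $j<k$. Then $0<|u_j|\lesssim h|\lambda|/(1+j|\lambda|)\le\delta_0$ for these $j$. So $|D_k|\lesssim h\log(1+k|\lambda|)+k/n$ and $|w_k|\lesssim h^2|\lambda|+h/n\le\delta_0$. For small $\delta_0$, induction gives $|w_k|\le1/2$ for all $k\le m$. We take $D=D_m$ and $w=w_m$.

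Next, define
\[
\Omega=\sum_{k<m}\Big\{-\beta(1-e^{-u_k})-\nu\log\frac{1-e^{-u_k}}{u_k}\Big\}=\sum_{k<m}\Big\{\frac{5\beta}{12}u_k^2+O(|u_k|^3)\Big\}.
\]
Since $u_k^2=2(u_k-u_{k+1})+O(|u_k|/n+|u_k|^3)$, we obtain (\ref{Om}). By (\ref{uk}),
\[
\log\frac{1-e^{-u_k}}{u_k}=\log(1+c_k\lambda)-\log(1+c_{k+1}\lambda)+\log(1+w_k)-\log(1+w_{k+1}).
\]
No multiple of $2\pi\ii$ is missing, because the left side is small and the imaginary part of the right side lies in $[-\pi,\pi]$. These logarithms sum to $-\log\zeta-\log(1+w)$. Substituting in (\ref{LX}) and using $xu_m=a\sigma/(1+w)$ gives (\ref{R}).
\end{proof}

Fix $\delta=\delta_0^2/36$. For the rest of this section, $m\ge m_0$, where $m_0$ is a sufficiently large constant; in particular $1/c\le\delta/8$. Lemma \ref{lemR} gives
\begin{equation}\label{crude}
|L(\lambda)|+|M(\lambda)|\lesssim m^{-\nu}e^{-a+Ca(\log m)/m}\qquad\text{if }|\arg\zeta|\le\frac{2\pi}3,\quad\frac\delta2\le|\lambda|\le\frac{\delta_0}2 .
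\end{equation}

\begin{lemma}\label{tails}
Uniformly in $x$, we have $\int_0^\infty e^{Z/4}\{p(x,y)+q(x,y)\}\,dy\lesssim1$.
\end{lemma}

\begin{proof}
Take $c\lambda=\pm1/(2\sqrt{1+a})$. Then $a\sigma^2=O(1)$, so $R=O(1)$. Also $e^{ac\lambda}M(\lambda)=\zeta^{-\nu}e^{a(c\lambda)^2/\zeta}=O(1)$. Thus $\exp\{|b-a|/(2\sqrt{1+a})\}$ has a bounded integral under both densities. Finally, $|z|\le1+2|b-a|/\sqrt{1+a}$.
\end{proof}

We now prove the local limit theorem. It uses a Hankel contour, as in singularity analysis \citep{fo}, placed near the saddle point of the Bessel integral. Set
\[
\epsilon=\epsilon(x)=\frac1{m\sqrt{1+a}}+\frac1n .
\]

\begin{proposition}\label{llt}
There is a constant $y_0\ge1$ such that, for all $x\ge0$ and $y\ge y_0$ with $Z\le\epsilon^{-1/20}$,
\[
\Big|\frac{p(x,y)}{q(x,y)}-1\Big|\lesssim\epsilon Z^{10}\Big(1+\log_+\frac1b\Big)+Z^9\Big(\frac1{y^2}+\frac{|\nu-1|}{y}\Big)I\{a<4Z^2\}.
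\]
\end{proposition}

\begin{proof}
Put $s=1+\sqrt{ab}$ and $r=s/b$. Let $\mathcal H$ be the contour in the $\zeta$-plane that arrives from infinity along $\arg\zeta=-2\pi/3$, follows the circle $|\zeta|=r$ counterclockwise, and leaves along $\arg\zeta=2\pi/3$. Let $\mathcal H_0$ be its part in $|\zeta|\le\delta c$. We distinguish two cases.

\emph{Case I: $a\ge4Z^2$.} Here $1\le a/4\le b\le9a/4$, $s\asymp a$, $2/3\le r\le3$, and $|r-1|\lesssim Z/\sqrt a$. On $\mathcal H$ we have $h\le3/2$.

\emph{Case II: $a<4Z^2$.} Here $b\le9Z^2$, $s\le7Z^2$, and $h\le9Z^2$ on $\mathcal H$. Moreover $1/m\le3Z\epsilon$, whence $Z^{19}\le3m$. Also $r/c=1/y+\sqrt{a/(cy)}\lesssim y^{-1/2}$.

In both cases $r<\delta c$ if $m_0$ and $y_0$ are large. Lemma \ref{lemR} applies on $\mathcal H_0$, because either $h=1$ and $|\lambda|\le2\delta$, or else $|\lambda|\le2/c$ and $h^2/m$ is small.

\medskip\noindent\emph{Step 1: the diffusion.} On $\mathcal H$, define the complex measure
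\[
\mu(d\zeta)=\frac{e^{b\zeta+a/\zeta-a-b}\,\zeta^{-\nu}\,d\zeta}{2\pi\ii f(a,b)}=\frac{e^{\lambda y}M(\lambda)\,d\lambda}{2\pi\ii\,q(x,y)} .
\]
Expanding $e^{a/\zeta}$ and using Hankel's formula for $1/\Gamma$ shows that $\mu(\mathcal H)=1$. Differentiating this representation of $q$, and then the series in (\ref{f}), gives
\begin{equation}\label{score}
\int_{\mathcal H}\lambda\,d\mu=\partial_y\log q(x,y)=\frac{\nu-1}{y}+O\Big(\frac{1+a}{m}\Big).
\end{equation}
We have $br+a/r=2\sqrt{ab}+1/s\ge s$, and $f(a,b)\asymp r^{1-\nu}s^{-1/2}e^{-z^2}$ by (\ref{f}). Consequently, on the arc $\zeta=re^{\ii\phi}$ and on the rays $\zeta=r\tau e^{\pm2\pi\ii/3}$, $\tau\ge1$, respectively,
\begin{equation}\label{mu}
|d\mu|\lesssim\sqrt s\,e^{-s\phi^2/5}d\phi,\qquad |d\mu|\lesssim\sqrt s\,e^{-s\tau/2}d\tau .
\end{equation}

\noindent\emph{Step 2: the counts.} The function $e^{\lambda\fl y}L(\lambda)$ is entire and $2\pi\ii$-periodic. Its integral along any path from $\lambda_0-\pi\ii$ to $\lambda_0+\pi\ii$ therefore equals $2\pi\ii\,p(x,y)$. Take $\lambda_0=-\delta/2-1/c$, and use the image of $\mathcal H_0$ completed by two vertical segments.

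On these segments, (\ref{crude}) applies when $|\mathrm{Im}\,\lambda|\le2\sqrt\delta$. Elsewhere on them, $\mathrm{Re}\,e^{-\lambda}\le e^{\delta}\cos(2\sqrt\delta)\le e^{-\delta}$. Since
\[
L(\lambda)=E_{\fl x}\exp\{-(\beta+\alpha X_{m-1})(1-e^{-\lambda})\},
\]
we have $|L(\lambda)|\le L(\delta)$ there, and (\ref{crude}) applies again. The first term of the series in (\ref{f}) gives $q\gtrsim m^{-\nu}y^{\nu-1}e^{-a-b}$. In both cases $Ca(\log m)/m\le1+b$ for large $m_0$, and $b\le\delta y/8$. So the segments contribute $O(y^{1-\nu}e^{-\delta y/4})=O(y^{-2})$ to $p/q$. Likewise,
\[
\int_{\mathcal H\setminus\mathcal H_0}(1+|\lambda|)|d\mu|\lesssim\frac{m^{-\nu}e^{-a}}{q}\int_\delta^\infty(1+v)v^{-\nu}e^{-yv/2}dv\lesssim y^{-2}.
\]
With $\widetilde R=R-\{y\}\lambda$, it follows that
\begin{equation}\label{ratio}
\frac pq-1=\int_{\mathcal H_0}(e^{\widetilde R}-1)\,d\mu+O(y^{-2}).
\end{equation}

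\noindent\emph{Step 3: Case I.} Put $t=|\zeta-1|$. Then $|\sigma|\lesssim\min\{1,t\}$ and $\ell\lesssim t$, so Lemma \ref{lemR} yields
\[
|\widetilde R|\lesssim a|\sigma|^2(t/m+1/n)+t/m .
\]
On the arc, $t\lesssim Z/\sqrt a+|\phi|$. Hence $|\widetilde R|\lesssim\epsilon(Z+\sqrt a|\phi|)^3$, and also $|\widetilde R|\lesssim1+a\phi^2/m$ because $\epsilon Z^3\le1$. On the rays, $|\widetilde R|\lesssim a\tau/m$. Use $|e^{\widetilde R}-1|\le|\widetilde R|e^{|\widetilde R|}$. For large $m_0$, the factor $e^{|\widetilde R|}$ is absorbed by half of the exponents in (\ref{mu}). The arc then contributes $O(\epsilon Z^3)$ to (\ref{ratio}), and the rays contribute $O(e^{-\eta a}/m)=O(\epsilon)$. Finally, $y^{-2}\lesssim(ma)^{-2}\lesssim\epsilon$.

\medskip\noindent\emph{Step 4: Case II.} Put $K=5\beta/6-\{y\}$. Recall that $|\sigma|\le2h$, and that $|\lambda|\lesssim1/m$ if $h>1$. From (\ref{R})--(\ref{Om}),
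\[
|\widetilde R-K\lambda|\lesssim(1+a)h^3(1+\ell)/m+|\lambda|^2\lesssim Z^8(1+\ell)/m+|\lambda|^2 .
\]
This is bounded on $\mathcal H_0$, since $Z^{19}\le3m$ and $\ell\lesssim\log m$. Hence $|e^{\widetilde R}-1-K\lambda|$ satisfies the same bound. Setting $\tau=1$ on the arc, we have $|\zeta|=r\tau\le7Z^2\tau/b$, and so
\[
|\lambda|\lesssim1/m+Z^2\tau/y,\qquad 1+\ell\lesssim Z\tau(1+\log_+(1/b)).
\]
By (\ref{mu}), $\int\tau^2|d\mu|\lesssim1$. We evaluate the integral of $K\lambda$ by (\ref{score}) and the tail bound in Step 2. Then (\ref{ratio}) gives
\[
|p/q-1|\lesssim Z^9(1+\log_+(1/b))/m+Z^4y^{-2}+|\nu-1|/y ,
\]
and the inequality $1/m\le3Z\epsilon$ completes the proof.
\end{proof}

\section{Upper Bound}\label{s4}

In this section, we pass from one transition to the whole sample. Summing the distances between single transitions would lose the cancellation among their errors. We use instead an elementary variant of the Hellinger process bounds in \citet[Chapter V]{js}.

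\begin{lemma}\label{chain}
Consider two Markov chains with the same starting point and transition densities $p$ and $q>0$. Let $(V_k)$ be the second chain, and suppose that $p/q-1=g_1+g_2$. Put
\[
A_1=\sum_{k=1}^NE\,g_1(V_{k-1},V_k)^2,\qquad A_2=\sum_{k=1}^NE|g_2(V_{k-1},V_k)|.
\]
The total variation distance between the laws of the first $N$ steps is at most $\sqrt{A_1}+16A_1+10A_2$.
\end{lemma}

\begin{proof}
Let $\xi_k=(p/q)(V_{k-1},V_k)-1$. The distance is the expectation of the left side of
\[
\Big(1-\prod_k(1+\xi_k)\Big)_+\le\Big|\sum_k\xi_k\Big|+4\sum_k\min\{\xi_k^2,|\xi_k|\}.
\]
This inequality is trivial if some $\xi_k<-1/2$. Otherwise it follows from $1-v\le-\log v$ and $\xi-\log(1+\xi)\le\min\{\xi^2,|\xi|\}$. The $\xi_k$ are martingale differences. Centering $g_1$ and $g_2$ at their conditional means gives $E|\sum_k\xi_k|\le\sqrt{A_1}+2A_2$. Finally, $\min\{\xi^2,|\xi|\}\le4g_1^2+2|g_2|$ when $\xi=g_1+g_2$.
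\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
The first inequality follows by taking integer parts. Write $\rho=\rho_{n,m}$. Since $\rho\gtrsim1/m$, we may assume that $\rho\le1$ and $m\ge m_0$. We may also start $Y$ at $\kappa$. Indeed, by the mixture representation in Proposition \ref{laws}, this changes the law of $(Y_{km})_{k\ge1}$ by at most $\alpha^m\kappa/c\lesssim1/m$.

On the set $\{y\ge y_0,\ Z\le\epsilon^{-1/20}\}$, split $p/q-1=g_1+g_2$ in proportion to the two terms in Proposition \ref{llt}. Off this set, put $g_1=0$, so that $|g_2|q\le p+q$.

Let $G$ be gamma with shape $\nu$ and unit scale. Under $q(x,\cdot)$, the variable $b$ stochastically dominates $G$, so $\log_+(1/b)$ has bounded moments. Lemma \ref{tails} and the Cauchy--Schwarz inequality give $\int g_1^2q\,dy\lesssim\epsilon^2$.

We bound $\int|g_2|q\,dy$ on three regions. The region $Z>\epsilon^{-1/20}$ contributes $O(\epsilon^2)$ by Lemma \ref{tails}. The region $y<y_0$ contributes $O(m^{-\nu}e^{-a/2})$ by (\ref{crude}) at $\lambda=\delta$. On the remaining region, $g_2$ vanishes unless $a<4Z^2$. In that case $a+b\le13Z^2$, and (\ref{f}) gives $Z^9q\lesssim m^{-\nu}y^{\nu-1}e^{-\eta(a+b)}$. The contribution is therefore at most a constant times
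\[
m^{-\nu}e^{-\eta a}\int_1^\infty y^{\nu-1}\Big(\frac1{y^2}+\frac{|\nu-1|}y\Big)e^{-\eta y/c}dy\lesssim m^{-(\nu\wedge1)}e^{-\eta a}.
\]
Altogether, $\int|g_2|q\,dy\lesssim\epsilon^2+m^{-(\nu\wedge1)}e^{-\eta a}$.

At $x=Y_{km}$, $k\ge1$, the variable $a$ stochastically dominates $\eta kG$. We have $Ee^{-\eta kG}\lesssim k^{-\nu}$. Moreover, $E(1+kG)^{-1}$ is $O(1/k)$ for $\nu>1$, $O(\log(2k)/k)$ for $\nu=1$, and $O(k^{-\nu})$ for $\nu<1$. In each of the three cases,
\[
A_1\lesssim\frac1{m^2}\sum_{k=0}^{N-1}E\frac1{1+kG}+\frac N{n^2}\lesssim\rho^2,\qquad
A_2\lesssim\rho^2+m^{-(\nu\wedge1)}\sum_{k=1}^Nk^{-\nu}\lesssim\rho .
\]
Lemma \ref{chain} now gives the result.
\end{proof}

\section{Lower Bounds}\label{s5}

In this section, we construct statistics that separate the two laws. Write $J_k=X_{km}$ under $P$ and $J_k=\fl{Y_{km}}$ under $Q$. Let $\mathcal G_k$ be the past of the underlying process, $X$ or $Y$, up to time $km$. We abbreviate $\Delta=\Delta_{n,m}$ and $\rho=\rho_{n,m}$, and take $n$ large enough that $\alpha\ge1/2$.

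We begin with $\beta\le1/2$. Let $\chi(j)=I\{j=0\}-e^{-\beta-\alpha j}$. Then $|\chi|\le1$ and $(1+j)|\chi(j)|\lesssim e^{-\delta j}$.

\begin{lemma}\label{zeros}
Let $\nu\le1$. There is $\theta=\theta(\nu)>0$ such that, for integers $1\le t\le n$ and all $x\ge0$,
\begin{gather}
E_{\fl x}e^{-\delta X_t}+E_xe^{-\delta Y_t}\lesssim t^{-\nu},\label{z1}\\
|E_{\fl x}\chi(X_t)|+|E_x\chi(\fl{Y_t})-\theta P_x(Y_t<1)|\lesssim(1+x)t^{-1-\nu}.\label{z2}
\end{gather}
\end{lemma}

\begin{proof}
The bound (\ref{z1}) follows from (\ref{crude}) for $t\ge m_0$ and is trivial otherwise.

Let $\pi_t=P_{\fl x}(X_t=0)$. Then $E_{\fl x}\chi(X_t)=\pi_t-\pi_{t+1}$, and both probabilities are at most $E_{\fl x}e^{-\delta X_t}$. Use (\ref{LX}) with $u_0=\infty$. Since $\psi\ge0$ on $(0,\infty]$, the reciprocal recursion gives $u_t\lesssim1/t$. Hence $|\log(\pi_t/\pi_{t+1})|\lesssim(1+x)/t$, which bounds the first term in (\ref{z2}).

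The function $\Gamma(\nu)b^{1-\nu}f(a,b)$ is smooth, equals one at the origin, and is $O(1+a+b)$ by (\ref{f}). So $Y_t$ has density $c_t^{-\nu}y^{\nu-1}\{1+O((x+y)/t)\}/\Gamma(\nu)$. Summation by parts gives
\[
\nu\int_0^\infty\chi(\fl y)y^{\nu-1}dy=1-F(\nu)+O(1/n),\qquad F(\nu)=(1-e^{-1})e^{-\nu/2}\sum_{j\ge0}(j+1)^\nu e^{-j}.
\]
This bounds the second term in (\ref{z2}) with $\theta=1-F(\nu)$. The function $F$ is convex, $F(0)=1$, and $F(1)=1/(2\sinh\frac12)<1$. Thus $\theta>0$ for $0<\nu\le1$.
\end{proof}

\begin{proposition}\label{low1}
If $\beta\le1/2$, then $\Delta\ge\eta\rho-C\rho^2$ and $\Delta\ge1-C\rho^{-1/3}$.
\end{proposition}

\begin{proof}
Let $T=\sum_{k=1}^N\chi(J_k)$ and $S=\sum_{k=1}^NI\{J_k=0\}$. We have $E_QS\asymp\sum_{k\le N}(km)^{-\nu}\asymp\rho$. By (\ref{z2}),
\[
E_QT-E_PT=\theta E_QS+O(m^{-1-\nu})\ge\eta\rho-C\rho^2 .
\]
Let $\bar T$ be $T$ truncated to $[-1,1]$. Bonferroni's inequality gives
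\[
|T-\bar T|\le\Big(\sum_k|\chi(J_k)|-1\Big)_+\le\sum_{k<l}|\chi(J_k)\chi(J_l)|.
\]
By (\ref{z1}) and the Markov property, the right side has mean $O(\rho^2)$ under both laws. Since $E_Q\bar T-E_P\bar T\le2\Delta$, the first claim follows.

For the second claim, assume $\rho\ge1$. Expand the squares below, and apply (\ref{z2}) conditionally on $\mathcal G_k$ and then (\ref{z1}). This gives
\begin{equation}\label{var}
E_PT^2+E_Q(T-\theta S)^2\lesssim\sum_{k\le N}(km)^{-\nu}\Big(1+\sum_{l\ge1}(lm)^{-1-\nu}\Big)\lesssim\rho .
\end{equation}

It remains to show that $S$ is large under $Q$. Generate $Y_{(k+1)m}$ from $Y_{km}$ with the Poisson variable $K_k$ of Proposition \ref{laws}. The indices $k$ with $Y_{km}<1$ and $K_k=0$ form a renewal process $0=\tau_0<\tau_1<\cdots$, possibly terminating. The expected number of renewals in $[0,N]$ is at least $\eta\rho$. Truncate each gap at $N+1$. Up to the first passage beyond $N$, the truncated gaps sum to at most $2N+1$. Wald's identity therefore gives $E\min\{\tau_1,N+1\}\lesssim N/\rho$. By Markov's inequality, $Q(S<l)\le Q(\tau_l>N)\lesssim l/\rho$ for every integer $l\ge1$.

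Take $l=\lceil\rho^{2/3}\rceil$. By (\ref{var}), the event $\{T>\theta l/2\}$ has probability $O(\rho^{-1/3})$ under $P$ and $1-O(\rho^{-1/3})$ under $Q$.
\end{proof}

We turn to $\beta>1/2$. For integers $j\ge1$ and $j'\ge0$, let
\[
\varsigma_j=\sqrt{2c\alpha^mj},\qquad W=\frac{j'-\alpha^mj}{\varsigma_j},\qquad \varphi(j,j')=2e^{1/2}\sin W-e^2\sin2W .
\]
The coefficients are chosen so that $\varphi$ detects skewness but not the shift caused by rounding.

\begin{lemma}\label{skew}
There is a constant $C_0\ge1$ such that, if $m\ge m_0$, $x\ge C_0m$, and $\sqrt{mx}\le n/C_0$, then, with $j=\fl x$,
\[
d(x):=E_x\varphi(j,\fl{Y_m})-E_j\varphi(j,X_m)\asymp(mx)^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $\Lambda=(24c)^{-1}\sum_{k<m}\alpha^{2k}\asymp1$. It suffices to prove that $\varsigma_jd(x)=6\Lambda+o(1)$ along any sequence of parameters with $x/m\to\infty$ and $\sqrt{mx}/n\to0$.

Fix a real $\omega\ne0$ and take $\lambda=-\ii\omega/\varsigma_j$. Then $h=1$, $m|\lambda|\to0$, $1/n=o(|\lambda|)$, and $a\sigma^2\to-\omega^2/2$. By (\ref{uk}), $u_k=\alpha^k\lambda(1+o(1))$ uniformly in $k\le m$. So $D=2c\Lambda\lambda(1+o(1))$, while $w$ and $\Omega$ are $o(|\lambda|)$. Formula (\ref{R}) becomes
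\[
R=\lambda(\{x\}\alpha^m-\Lambda\omega^2)+o(|\lambda|).
\]

Next, for every real $\omega$, we have $e^{\lambda\alpha^mj}M(\lambda)\to e^{-\omega^2/2}$, and $|M(\lambda+2\pi\ii l)|\le e^{-\eta a}\to0$ for each integer $l\neq0$. Hence $(Y_m-\alpha^mj)/\varsigma_j$ and $\{Y_m\}$ converge jointly to independent standard normal and uniform variables. Since $e^{-\lambda\fl{Y_m}}=e^{-\lambda Y_m}(1+\lambda\{Y_m\})+O(|\lambda|^2)$, the difference between the two expectations of $e^{\ii\omega W}$ is
\[
e^{\lambda\alpha^mj}\big(E_xe^{-\lambda\fl{Y_m}}-L(\lambda)\big)=\lambda e^{-\omega^2/2}\Big(\frac12-\{x\}\alpha^m+\Lambda\omega^2\Big)+o(|\lambda|).
\]
Take imaginary parts at $\omega=1$ and $\omega=2$, and combine them as in $\varphi$. The terms $\frac12-\{x\}\alpha^m$ cancel, leaving $(6\Lambda+o(1))/\varsigma_j$.
\end{proof}

\begin{proposition}\label{low2}
Let $\beta>1/2$ and $m\ge m_0$. There is a constant $N_0$ such that $\Delta\gtrsim\rho$ whenever $N\ge N_0$ and $\rho\le1$. Moreover, $\Delta\to1$ if $\rho\to\infty$.
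\end{proposition}

\begin{proof}
Fix $H\ge2$; constants in this proof may depend on $H$. Sums and products run over $C_0H\le k<N$. Put $I_k=I\{km/H\le J_k\le Hkm\}$, $\bar\varphi(j)=E_j\varphi(j,X_m)$, and
\[
\xi_k=k^{-1/2}I_k\{\varphi(J_k,J_{k+1})-\bar\varphi(J_k)\},\qquad d_k=E_Q(\xi_k\mid\mathcal G_k).
\]
Then $|\xi_k|\lesssim k^{-1/2}$ and $E_P(\xi_k\mid\mathcal G_k)=0$. For large $N$, Lemma \ref{skew} gives $d_k\asymp I_k/(mk)$. We also have $\sum_k1/k\asymp\log N$ and $\rho\asymp\sqrt{\log N}/m$. Since $Y_{km}/c_{km}$ has a fixed gamma law, $Q(I_k=0)\le\vartheta(H)$ for a function with $\vartheta(H)\to0$ as $H\to\infty$.

Suppose that $\rho\to\infty$, so that $N\to\infty$. The sum $\sum_k\xi_k$ has second moment $O(\log N)$ under $P$, and so does $\sum_k(\xi_k-d_k)$ under $Q$. By Markov's inequality, $\sum_kI_k/k\ge\frac12\sum_k1/k$ with $Q$-probability at least $1-2\vartheta(H)$. On that event, $\sum_kd_k\gtrsim\rho\sqrt{\log N}$. The event $\{\sum_k\xi_k>\sqrt{\rho\log N}\}$ thus shows that $\liminf\Delta\ge1-2\vartheta(H)$. Now let $H\to\infty$.

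Suppose instead that $\rho\le1$, and fix $H$ with $\vartheta(H)\le1/2$. To obtain a bounded statistic, we use the product of \cite{mc}. For $0<t\le1$, let
\[
\Pi_k=\prod_{l\le k}\Big(1+\frac{\ii t\xi_l}{\sqrt{\log N}}\Big).
\]
Then $|\Pi_k|^2\le1+Ct^2$, $E_P\Pi_k=1$, and
\begin{equation}\label{Pi}
E_Q\Pi_k-1=\frac{\ii t}{\sqrt{\log N}}\sum_{l\le k}E_Q(\Pi_{l-1}d_l)=O(t\rho).
\end{equation}
It follows that $E_Q|\Pi_k-1|^2=E_Q|\Pi_k|^2-1-2\,\mathrm{Re}(E_Q\Pi_k-1)\lesssim t$. Therefore
\[
\mathrm{Re}\,E_Q(\Pi_{l-1}d_l)\ge(\eta-C\sqrt t)/(ml).
\]
For a small fixed $t$, (\ref{Pi}) gives $\mathrm{Im}\,E_Q\Pi_{N-1}\gtrsim\rho$. As $\Pi_{N-1}$ is bounded and $\mathrm{Im}\,E_P\Pi_{N-1}=0$, we conclude that $\Delta\gtrsim\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b) and (c)]
Discarding observations cannot increase the distance, so $\Delta_{n,m}\ge\Delta_{n,lm}$ for integers $1\le l\le n/m$. Part (c) follows from Propositions \ref{low1} and \ref{low2}, after replacing $m_n$ by $m_0m_n$ when $\beta>1/2$.

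Since $\rho\gtrsim1/m$, the same propositions provide $\rho_0>0$ and $N_0\ge2$ such that $\Delta\gtrsim\rho$ whenever $\rho\le\rho_0$ and $m\le n/N_0$. Suppose that $\rho_{n,m}>\rho_0$ and $m\le n/C$, with $C$ large. Doubling the step divides $\rho$ by at most four. The largest step $2^jm\le n/N_0$ has $\rho=O(n^{-(\nu\wedge1)})$, which is below $\rho_0$ because $n\ge C$. So some $m'=2^jm\le n/N_0$ satisfies $\rho_0/4\le\rho_{n,m'}\le\rho_0$. Then $\Delta_{n,m}\ge\Delta_{n,m'}\gtrsim1$, which proves (b).
\end{proof}

\section{Sampling Threshold and Unit Root Test}\label{s6}

In this section, we return to the parameterization of \cite{bc} and draw the consequences for inference. Let $r_n=\sqrt{\log n}$, $\log n$, or $n^{1-2\beta}$, according as $\beta>1/2$, $\beta=1/2$, or $\beta<1/2$.

\begin{corollary}\label{thr}
Let $\alpha=1-\gamma_n/n$ with $\gamma_n\to\gamma\in\mathbb R$, let $\mathcal X$ solve (\ref{cir}), and let $1\le m_n\le n$. Then
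\[
\TV\big((X_{km_n})_{1\le k\le n/m_n},\ (\fl{n\mathcal X(km_n/n)})_{1\le k\le n/m_n}\big)\longrightarrow0
\]
if and only if $m_n/r_n\to\infty$. If $m_n/r_n\to0$, this distance tends to one.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with the parameter $\gamma_n^*=-n\log\alpha$, which tends to $\gamma$. By Girsanov's theorem, the relative entropy between the CIR laws on $[0,1]$ with parameters $\gamma$ and $\gamma_n^*$ is $\frac12(\gamma_n^*-\gamma)^2E\int_0^1\mathcal X(t)dt$. By Pinsker's inequality, exchanging these parameters changes the distance by $o(1)$. Finally, $\rho_{n,m}\asymp r_n/m$ for $m\le\sqrt n$, and for all $m$ if $\beta<1/2$. If $\beta\ge1/2$ and $m>\sqrt n$, both quantities tend to zero.
\end{proof}

\begin{remark}
Corollary \ref{thr} implies the weak limit of \cite{bc}. Take $m=\lceil n/\log n\rceil$ and couple the processes so that $X_{km}=\fl{n\mathcal X(km/n)}$ for $1\le k\le N$ with probability tending to one. Lemma \ref{tails} gives $EX_t^4\lesssim n^4$ for $t\le n$. By Burkholder's inequality, the oscillation of $X$ over $m$ steps then has fourth moment $O(m^2n^2)$. So the largest oscillation of $X/n$ over a sampling interval has fourth moment $O(m/n)$. Since $\mathcal X$ is continuous, $\sup_{t\le1}|X_{\fl{nt}}/n-\mathcal X(t)|\to0$ in probability. Longer horizons follow on replacing $n$ by a multiple of $n$.
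\end{remark}

The constant in Theorem \ref{main}(a) is uniform for $\beta$ in a compact subset of $(0,\infty)\setminus\{1/2\}$, as is each estimate in its proof. Let $\mathcal B$ be such a set, or $\mathcal B=\{1/2\}$, and put $\bar\rho=\sup_{\beta\in\mathcal B}\rho_{n,m}$. Adding uniform noise is a standard way to compare lattice and continuous experiments; see \cite{ca}.

\begin{corollary}
In the setting of Definition \ref{def}, let $(\beta,\gamma)$ range over $\mathcal B\times[-\bar\gamma,\bar\gamma]$. The experiments observing $(X_{km})_{k=1}^N$ and $(\mathcal X(km/n))_{k=1}^N$ are at Le Cam distance $O(\bar\rho)$. If any test for the sampled diffusion is applied to $((X_{km}+U_k)/n)_{k=1}^N$, its power function changes by $O(\bar\rho)$, uniformly over tests and parameters.
\end{corollary}

\begin{proof}
The maps $j\mapsto(j+U)/n$ and $x\mapsto\fl{nx}$ do not involve the parameters. Theorem \ref{main}(a) bounds the error made by each of them.
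\end{proof}

In particular, take $\beta$ known and test $\texttt H_0:\alpha=1$ against $\texttt H_1:\alpha=e^{-\gamma/n}$ for a given $\gamma>0$. The Neyman--Pearson test for the sampled diffusion is explicit through (\ref{f}). Applied to the sampled counts in this way, it has the nominal size and the diffusion power up to $O(\rho_{n,m})$.

\section{Discussion and Future Research}\label{s7}

The weak convergence of the NU-INARCH process has been sharpened to a total variation approximation with matching upper and lower bounds. This yields a necessary and sufficient condition on the sampling step, with a transition at the Feller boundary.

The lower bounds concern rounding to the integer part. They are not lower bounds on the Le Cam distance, which allows arbitrary randomizations. For $\beta<1/2$, our test uses the frequencies of small counts, so rounding to cells of unequal length might lower the threshold; we have not determined the best such rule. Other open problems are the limit of $\Delta_{n,m}$ when $m/r_n$ tends to a positive constant, and the extension to negative binomial and higher-order INGARCH models.

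\end{document}
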